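# Two Dimensions Suffice: Zero-Shot Dimension Transfer for Isotropic PDE Laws with One Nonlinear Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for partial differential equations (PDEs) are often pre-trained on two-dimensional data and then applied in three dimensions. In this paper, we prove a zero-shot guarantee for transfer between dimensions. We consider isotropic evolution laws on $\mathbb R^d$ with one nonlinear layer, which is arbitrary in filtered scalar features and quadratic in filtered tensor features. This class contains the unforced Navier–Stokes, shallow-water and reaction–diffusion equations, as well as neural operators of any width. For isotropic Gaussian fields and for random superpositions of plane waves, the mean-square error of the predicted time derivative in dimension $d$ is at most $C\sqrt d$ times the error on matching planar data, with $C$ an absolute constant. The order $\sqrt d$ is optimal. For quadratic laws and models in three dimensions, the best constant is $\pi/2$. The proof rests on a pointwise comparison of random flights in different dimensions, uniform in the number and lengths of the steps. As a consequence, a planar model of any architecture can be lifted to dimension $d$ with the same guarantee, provided the true law is in the class. In particular, a small error $\varepsilon$ on 2D Navier–Stokes with a passive scalar, over suitable Gaussian inputs, yields a model that follows 3D solutions of bounded Sobolev norm to accuracy $O(\varepsilon)$ on a finite time interval. No such transfer bound holds from one-dimensional data, or for laws with two nonlinear layers.

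## 1 Introduction

Neural operators learn the dynamics of PDEs from simulated data (Li et al., 2020). Producing these data is a major cost, and it grows quickly with the dimension. At resolution $1024$, one three-dimensional frame has as many grid points as $1024$ two-dimensional frames.

Pre-training offers a way to reduce this cost. Hao et al. (2024) pre-train their model DPOT on two-dimensional datasets only. When its weights initialize a three-dimensional Navier–Stokes model, the test error falls from $0.262$ to $0.226$. This raises a basic question: how much of three-dimensional physics can be learned from two-dimensional data?

Standard arguments do not answer it. Firstly, fields that depend on two coordinates form a null set for a typical three-dimensional distribution, so there is no density ratio between training and test inputs. Secondly, the dynamics differ qualitatively, as the opposite energy cascades of 2D and 3D turbulence show. Thirdly, even if planar data determine a law, small planar errors could be amplified by a factor that grows with the width of the model, the degree of the nonlinearity or the range of frequencies.

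**Our approach:** We compare the distributions of *wave interactions* instead of the distributions of inputs. A nonlinearity combines frequencies $k_1,\dots,k_n$ into $k_1+\dots+k_n$. For an isotropic model with one nonlinear layer, the size of the error in this interaction depends only on the lengths of these $n+1$ vectors. When the directions are random, the output length is the end-to-end distance of a random flight. We prove that its density in dimension $d$ is everywhere at most $C\sqrt d$ times its density in the plane. Our contributions are the following.

- For isotropic one-layer laws and models, on Gaussian or random-wave data, planar error controls $d$-dimensional error with a factor of optimal order $\sqrt d$. The factor does not depend on the width, nonlinearity, filters or spectrum (Theorems 4.1 and 4.2).
- One linear map, independent of the unknown law in this class, lifts any planar predictor to dimension $d$ with the same factor (Corollary 4.3). For quadratic parabolic laws, including 3D incompressible Navier–Stokes, it gives uniform rollout bounds along regular solutions (Theorem 4.4).
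- Both thresholds are exact. Transfer fails from one dimension, and it fails from two dimensions once a second nonlinear layer is allowed (Theorem 4.5).

## 2 Related Work

We review learning across dimensions and then the mathematical background.

### 2.1 Pre-training across Dimensions

McCabe et al. (2023) and Hao et al. (2024) pre-train one model on several PDEs. Hemmasian & Barati Farimani (2024) transfer a factorized operator from 1D to 2D and observe gains for diffusion. Phan et al. (2025) learn certain isotropic second-order scalar equations from 1D data in a coordinate-free form and use them in higher dimensions. Levin & Díaz (2023) construct equivariant networks that are defined in every dimension.

The closest theoretical work is that of Gregory et al. (2026). For equations built from orthogonally invariant differential operators, they give conditions under which solutions and learned solvers lift to the next dimension, and they use the lift as a warm start otherwise. Our results bound the error of an imperfect, possibly nonlocal model on fields that vary in all $d$ directions. We are not aware of an earlier bound of this kind.

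### 2.2 Planar Flows and Random Flights

It is known in turbulence theory that every triad of wave vectors is planar, so that a single triad is a two-dimensional flow with three components (Moffatt, 2014; Biferale et al., 2017). This observation underlies the quadratic case of our theorem. Higher interactions are not planar and require the flight inequality.

Borwein et al. (2015) study densities of short flights with equal steps. For arbitrary steps, Nayar & Tkocz (2016) and Pinelis (2016) compare tails with Gaussian tails in the same dimension. We need a comparison between different dimensions on every Borel set. Its proof uses classical exponential tilting and the cube-slicing theorem of Ball (1986). Our wave data are a version of the turning-bands fields of Matheron (1973).

## 3 Proposed Method

### 3.1 Overview

Fix $d\ge3$. We consider an evolution law
$$\partial_tu=F[u],\qquad u(t,\cdot):\mathbb R^d\to V=\mathbb R^{m_0}\oplus(\mathbb R^d)^{m_1},$$
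with $m_0$ scalar and $m_1$ vector channels. The group $O(d)$ fixes the scalars and rotates the vectors. A field is *planar* if it depends only on $(x_1,x_2)$. It keeps all its components but lives on a two-dimensional grid.

For $j\in\{2,d\}$ we define below a stationary random field $u^{(j)}$ that depends on the first $j$ coordinates. For a translation-equivariant operator $N$, put
$$\|N\|_{(j)}^2=\mathbb E\,\big|N[u^{(j)}](0)\big|^2 .$$
The pre-training loss of a model $N$ is $\|N-F\|_{(2)}^2$, and its zero-shot test loss is $\|N-F\|_{(d)}^2$.

A *filter* is a Fourier multiplier between finite-dimensional orthogonal representations of $O(d)$ whose Borel symbol satisfies
$$A(Ok)=OA(k)O^{-1},\qquad A(-k)=\overline{A(k)} .$$
Examples are real radial multipliers, the gradient, the divergence and the Leray projection $\mathbb P$. Norms of matrices and tensors are Hilbert–Schmidt norms.

### 3.2 Data Sampling

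We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subset\mathbb R^d$. In both families below, training and test data have the same energy at each wavenumber. Only the directions of the waves differ.

**Gaussian fields.** Fix a finite measure $\mu$ on $(0,\infty)$ and a bounded positive semidefinite filter $\Gamma$ on $V$. Let $\mu_j$ be the distribution of $a\xi$, where $a$ is distributed according to $\mu$ and $\xi$ is independent and uniform on the unit sphere of $\mathbb R^j$. Then $u^{(j)}$ is the centered stationary Gaussian field with spectral measure $\Gamma(k)\mu_j(dk)$.

**Random waves.** Fix wavenumbers $a_1,\dots,a_n>0$ and mean-zero profiles $\varphi_i\in L^2(\mathbb R/2\pi\mathbb Z;V)$. Set
$$u^{(j)}(x)=\sum_{i=1}^nO_i\,\varphi_i(a_i\,\xi_i\cdot x+\theta_i).$$
Here $\xi_i$ is uniform on the unit sphere of $\mathbb R^j$, and $O_i$ is uniform among the elements of $O(d)$ with $O_ie_1=\xi_i$. The phases $\theta_i$ are uniform, and all $O_i$ and $\theta_i$ are independent. The profiles may be discontinuous and of any amplitude.

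### 3.3 Model Architecture

**Definition 3.1 (Isotropic one-layer operators).** The class $\mathcal N$ consists of the $V$-valued operators
$$N[u]=A_0u+A_2\,f(A_1u)+A_4\,Q(A_3u,A_3u).\tag{1}$$
The $A_i$ are filters. The output of $A_1$ and the input of $A_2$ consist of any finite numbers of scalar channels. The map $f$ is any Borel function applied pointwise, for example an MLP of any depth. The map $Q$ is bilinear and equivariant, and it may act on tensors. We call $N$ *quadratic* if $f=0$.

We require (1) to make sense on the planar data: every intermediate field has a finite second moment, and every symbol is square-integrable for the spectral measure of its input. Concatenating channels shows that $\mathcal N$ and its quadratic subclass are linear spaces.

**Examples.** Without boundaries or external forcing, the following laws have the form (1).

- Incompressible Navier–Stokes, $F[u]=\nu\Delta u-\mathbb P\operatorname{div}(u\otimes u)$, is quadratic. So is incompressible magnetohydrodynamics.
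- Shallow water, $\partial_th=-\operatorname{div}(hu)$ and $\partial_tu=-u\cdot\nabla u-g\nabla h$, is quadratic. Replacing $gh$ by any function of $h$ gives isentropic Euler, which still has the form (1).
- Compressible Navier–Stokes for a polytropic ideal gas with constant viscosities is quadratic in the variables $(1/\rho,u,p)$.
- Reaction–diffusion, $F[u]=D\Delta u+R(u)$, and Cahn–Hilliard have the form (1) for arbitrary kinetics and potentials.

### 3.4 Lifting a Pre-trained Model

A pre-trained network need not belong to $\mathcal N$. Call any square-integrable $V$-valued function $G$ of $u^{(j)}$ a *predictor*. We regard it as the output at $x=0$ and extend it by translation. Predictors form a Hilbert space with norm $\|\cdot\|_{(j)}$.

The *lift* $\Lambda G$ of a planar predictor is defined in two steps. First, project $G$ orthogonally onto the closure of $\mathcal N$. Second, evaluate the result in dimension $d$. The second step is well defined on the closure by Theorem 4.1. Using only quadratic operators gives the lift $\Lambda_{\rm q}$. Both lifts are forms of distillation on planar inputs, and they use neither the true law nor any $d$-dimensional labels.

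## 4 Analysis

### 4.1 Main Results

Put
$$\kappa_d=\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma((d-1)/2)},$$
where $\Gamma$ is here Euler's function. Then $\kappa_3=\pi/2$ and $\kappa_d\sim\sqrt{\pi d/2}$.

**Theorem 4.1 (Dimension transfer).** *There is an absolute constant $C$ such that, for every $d\ge3$, every choice of Gaussian or random-wave data in Section 3.2, and all $N,F\in\mathcal N$,*
$$\|N-F\|_{(d)}^2\le C\sqrt d\;\|N-F\|_{(2)}^2 .$$
*If $N$ and $F$ are quadratic, the factor can be replaced by $\kappa_d$. No smaller factor is valid for all such data and all quadratic operators.*

By integration, the bound extends to mixtures over spectra, profiles and equations. It follows from the next inequality.

**Theorem 4.2 (Flight inequality).** *Let $a_1,\dots,a_n>0$ and $R_j=|a_1\xi_1+\dots+a_n\xi_n|$, where the $\xi_i$ are independent and uniform on the unit sphere of $\mathbb R^j$. There is an absolute constant $C$ such that, for every $d\ge3$ and every Borel set $X$,*
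$$\Pr(R_d\in X)\le C\sqrt d\;\Pr(R_2\in X).$$
*For $n\le2$ the factor can be replaced by $\kappa_d$.*

Comparing one step at a time would give $\kappa_d^{\,n-1}$. That is not enough for a general nonlinearity, which has interactions of every order. Theorem 4.2 is proved in Appendix A and Theorem 4.1 in Appendix B.

**Corollary 4.3 (Arbitrary architectures).** *For the data of Section 3.2, every planar predictor $G$ and every $F\in\mathcal N$ satisfy*
$$\|\Lambda G-F\|_{(d)}^2\le C\sqrt d\;\|G-F\|_{(2)}^2 .$$
*If $F$ is quadratic, then $\|\Lambda_{\rm q}G-F\|_{(d)}^2\le\kappa_d\|G-F\|_{(2)}^2$.*

*Proof.* By Theorem 4.1, evaluation in dimension $d$ is a bounded linear map on $\mathcal N$ for the planar norm, so it extends to the closure with the same bound. The orthogonal projection fixes $F$ and does not increase distances. The quadratic case is identical. ∎

**Next-frame and denoising losses.** Suppose that on both datasets an Euler step $u+\tau F[u]$ approximates the true next frame with root-mean-square error at most $\eta$. By the triangle inequality, the root-mean-square next-frame errors $\mathrm{err}_j$ of $u+\tau N[u]$ satisfy
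$$\mathrm{err}_d\le(C\sqrt d)^{1/2}(\mathrm{err}_2+\eta)+\eta.$$
Noise injection is also covered. If the data $u$ and the noise $\zeta$ jointly form a Gaussian field as in Section 3.2, then Theorem 4.1 applies to $(u,\zeta)\mapsto N[u+\zeta]-F[u]$.

### 4.2 Downstream Rollouts

Evolved states need not follow either distribution of Section 3.2. For quadratic parabolic laws we therefore prove a bound for individual solutions.

Let $\Pi$ be a filter whose values are orthogonal projections, such as the identity or $\mathbb P$. Use Gaussian data with $\Gamma=\Pi$ and $\mu_d(dk)=S(k)\,dk$, where $S(k)=(1+|k|^2)^{-s}$ and $s>d/2$. Write $u(x)=\int\hat u(k)e^{ik\cdot x}dk$ and $\|u\|_{H^s}^2=\int|\hat u|^2/S$. Consider a quadratic $F\in\mathcal N$,
$$\widehat{F[u]}(k)=L(k)\hat u(k)+\int B(p,k-p)[\hat u(p),\hat u(k-p)]\,dp,\tag{2}$$
with $B$ symmetric. Assume that, for known constants $\nu_0,K>0$,
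$$\begin{gathered}L=\Pi L\Pi,\qquad L+L^*\preceq-2\nu_0|k|^2\Pi,\\ B(p,q)=\Pi(p+q)B(p,q)(\Pi(p)\otimes\Pi(q)),\qquad\|B(p,q)\|\le K|p+q|.\end{gathered}\tag{3}$$

**Theorem 4.4 (Rollouts).** *From any planar predictor $G$ one can define a law $\tilde F$ of the form (2), using only $G,\Pi,s,\nu_0,K$, with the following property. Let $F$ be as above and $\varepsilon=\|G-F\|_{(2)}$. Let $u\in C([0,T];H^s(\mathbb R^d))$ solve $\partial_tu=F[u]$, with $\Pi u=u$ and $\|u(t)\|_{H^s}\le U$. There is a constant $C_*=C_*(d,s,\nu_0,K,U,T)$ such that, if $C_*\varepsilon<1$, the problem $\partial_tv=\tilde F[v]$, $v(0)=u(0)$, has a unique mild solution with $\hat v\in C([0,T];L^1)$, and*
$$\sup_{0\le t\le T}\ \sup_{x\in\mathbb R^d}|v(t,x)-u(t,x)|\le C_*\varepsilon .$$

The proof is in Appendix C. For 3D Navier–Stokes with viscosity $\nu\ge\nu_0$, the assumptions hold with $\Pi=\mathbb P$, $K=\sqrt2$ and $s>7/2$. On a planar field, the first two components obey 2D Navier–Stokes and the third is a passive scalar with diffusivity $\nu$. Accuracy on this planar system therefore suffices to simulate three-dimensional solutions for as long as they stay bounded in $H^s$.

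### 4.3 Ablation of the Assumptions

Let $\operatorname{tr}_r$ denote the sum of the principal $r\times r$ minors of a matrix. For scalar fields and $j\in\{1,2\}$, define $D_j[u]=\operatorname{tr}_{j+1}(\nabla^2e^{\Delta}u)$.

**Theorem 4.5 (Dimension and depth thresholds).** *The operator $D_j$ vanishes on every field that depends on at most $j$ coordinates in some orthonormal frame. Yet $\|D_j\|_{(d)}>0$ for a random superposition of $j+1$ cosine waves. Moreover, $D_1$ is a quadratic member of $\mathcal N$, and*
$$D_2[u]=A''f_2\big(A'f_1(Au)\big)$$
*for radial filters between scalar channels and polynomials $f_1,f_2$ of degree two.*

The proof is in Appendix D. The equations $\partial_tu=\Delta u+cD_j[u]$, $c\in\mathbb R$, thus share all their $j$-dimensional trajectories. Their right-hand sides are arbitrarily far apart in dimension $d$. No learning algorithm can recover $c$ from such trajectories.

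## 5 Conclusion

In this paper, we showed that planar pre-training controls the error of isotropic one-layer PDE models in every dimension, for Gaussian and random-wave data. The loss factor has order exactly $\sqrt d$. The guarantee passes to arbitrary planar models by distillation and gives rollout bounds for regular 3D Navier–Stokes solutions. It remains open whether $\kappa_d$ is also the best constant for general nonlinearities.

## Broader Impact

These results identify a setting in which planar simulations can replace more expensive three-dimensional ones. Theorem 4.5 also carries a warning: a deep model used directly in 3D can pass every planar test and still be wrong.

## A Proof of the Flight Inequality

Throughout this appendix, $c$ and $C$ are positive absolute constants that may change from line to line.

### A.1 Preliminaries and Definitions

**Two steps.** The inner product of two independent uniform unit vectors in $\mathbb R^j$ has density $\gamma_j(1-x^2)^{(j-3)/2}$. Here $\gamma_2=1/\pi$ and $\gamma_d=\kappa_d/\pi\le\sqrt d$. The length of a flight with steps $a,b$ therefore has density
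$$q_j(r;a,b)=\gamma_j\frac r{ab}\sin^{j-3}\vartheta,\qquad|a-b|<r<a+b,$$
where $\vartheta$ is the angle opposite $r$ in the triangle with sides $r,a,b$. Twice the area of this triangle equals $ab\sin\vartheta$ and is at most $ar$. On the stated interval we obtain
$$q_d(r;a,b)\le\gamma_d\frac r{ab},\qquad q_2(r;a,b)\ge\frac1\pi\max\Big(\frac r{ab},\frac1a\Big).\tag{4}$$
This proves Theorem 4.2 for $n=2$. The case $n=1$ is trivial.

**Special functions.** Let $I_0$ be the modified Bessel function, $\psi=I_0'/I_0$ and $\chi(x)=\sinh(x)/x$. The mean and variance of $\cos\vartheta$ under the density proportional to $e^{x\cos\vartheta}$ are $\psi(x)$ and $\psi'(x)$. Thus $\psi$ is increasing and $\psi(x)\le\min(1,x)$. For $x>0$ we also have
$$x\psi(x)\ge c\min(1,x^2),\qquad x(1-\psi(x))\le C,\qquad x^2\psi'(x)\le C\min(1,x^2),\tag{5}$$
$$\chi(x)\,\big(1+cx\psi(x)\big)^{1/2}e^{c\min(1,x^2)}\le I_0(x)\le\frac{Ce^x}{\sqrt{1+x}}.\tag{6}$$
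For (5), use $\psi(x)\sim x/2$ at zero, $\psi(x)=1-\frac1{2x}+O(x^{-2})$ at infinity, and $\psi'=1-\psi/x-\psi^2$. The upper bound in (6) follows from $I_0(x)\sim e^x/\sqrt{2\pi x}$. For the lower bound, comparing power series shows $I_0/\chi>1$ on $(0,\infty)$. This ratio is $1+x^2/12+O(x^4)$ at zero and is asymptotic to $\sqrt{2x/\pi}$ at infinity, so a small enough $c$ works.

**Lemma A.1.** *Let $b$ be the length of a flight in $\mathbb R^d$, $d\ge3$, with steps $\alpha=(\alpha_i)$. For $\lambda>0$,*
$$\mathbb E\,b^{-1}\le\sqrt2/|\alpha|,\qquad\mathbb E\,\chi(\lambda b)\le\prod_i\chi(\lambda\alpha_i).$$

*Proof.* Let $d=3$. The first coordinate of the endpoint is $\sum\alpha_iU_i$, with $U_i$ independent and uniform on $[-1,1]$. Given $b$, it is uniform on $[-b,b]$, so its density at zero is $\mathbb E(2b)^{-1}$. Ball's theorem states that central hyperplane sections of the cube of side one have volume at most $\sqrt2$. It bounds this density by $\sqrt2/(2|\alpha|)$. This gives the first inequality for $d=3$, which is a known reformulation of that theorem.

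For $d>3$, let $P$ project onto the first three coordinates and put $\omega=\mathbb E|P\xi_1|^{-1}<\infty$. Given the numbers $|P\xi_i|$, the projected flight is a flight in $\mathbb R^3$. Rotation invariance, the case $d=3$ and convexity of $y^{-1/2}$ give
$$\omega\,\mathbb E\,b^{-1}=\mathbb E\Big|\sum\alpha_iP\xi_i\Big|^{-1}\le\sqrt2\,\mathbb E\Big(\sum\alpha_i^2|P\xi_i|^2\Big)^{-1/2}\le\frac{\sqrt2\,\omega}{|\alpha|}.$$

For the second inequality, fix a vector $z\ne0$ and a step $a$. The function $\chi(\lambda|z+a\xi|)$ is a power series with nonnegative coefficients in $x=\xi\cdot z/|z|$. The odd moments of $x$ vanish, and $\mathbb Ex^{2l}=\prod_{i=0}^{l-1}\frac{2i+1}{2i+d}$ decreases with $d$. So $\mathbb E\chi(\lambda|z+a\xi|)$ is at most its value for $d=3$. That value is $\chi(\lambda|z|)\chi(\lambda a)$, because $\chi(\lambda|z|)$ is the average of $e^{\lambda\eta\cdot z}$ over unit vectors $\eta\in\mathbb R^3$. Induction on the number of steps finishes the proof. ∎

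### A.2 Proof of Theorem 4.2

Let $n\ge3$ and write $p_j(r;a_1,\dots,a_n)$ for the density of $R_j$. The proof has four steps. We first reduce to the case where $r$ is the longest length. We then bound $p_d$ above and $p_2$ below by the same expression.

**Step 1. Reduction to $r\ge\max a_i$.**

Push Lebesgue measure on $\{k_0+\dots+k_n=0\}\subset(\mathbb R^j)^{n+1}$ forward to the lengths $(r,a_1,\dots,a_n)$. The result is invariant under permutations, and its density is proportional to $p_j\prod a_i^{j-1}$. Hence $v_j=r^{1-j}p_j$ is almost everywhere a symmetric function of the $n+1$ lengths.

The desired inequality reads $r^{d-2}v_d\le C\sqrt d\,v_2$. Among all permutations, it is strongest when $r$ is the largest length. Proving that case gives the theorem for almost every $(a_1,\dots,a_n)$. It then holds for all steps, because both laws depend weakly continuously on the steps and inequalities between measures survive weak limits.

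So assume $r\ge a_1\ge\dots\ge a_n$. We may also assume $r<\sum a_i$, since otherwise $p_d(r)=0$. For $\lambda>0$ define
$$t=r-a_1,\qquad\sigma^2=\sum_{i\ge2}a_i^2,\qquad\ell=\min(a_1,1/\lambda),\qquad M=\prod_{i\ge2}\chi(\lambda a_i),$$
$$\Psi(\lambda)=\ell\,\lambda^2e^{-\lambda t}M .$$

**Step 2. Upper bound in dimension $d$.**

We show that
$$p_d(r)\le16\gamma_d\,\frac r{a_1}\,\Psi(\lambda)\qquad\text{for every }\lambda\ge1/\sigma.\tag{7}$$
Split the steps into those of odd and even index, and let $b,b'$ be the lengths of the two partial sums. In each group the squared steps sum to at least $\sigma^2/2$. Since $e^x\le1+2x\chi(x)$ and $\chi\ge1$, Lemma A.1 gives
$$\mathbb E\frac{e^{\lambda b}}b\le\frac2\sigma+2\lambda\prod_{i\text{ odd}}\chi(\lambda a_i)\le4\lambda\prod_{i\text{ odd}}\chi(\lambda a_i),$$
and likewise for $b'$. By (4),
$$p_d(r)=\mathbb E\,q_d(r;b,b')\le\gamma_d\,r\,\mathbb E\frac{e^{\lambda(b+b'-r)}}{bb'}\le16\gamma_d\,r\lambda^2e^{-\lambda r}\chi(\lambda a_1)M .$$
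Now (7) follows from $e^{-\lambda a_1}\chi(\lambda a_1)\le\ell/a_1$.

**Step 3. Tilting the planar flight.**

Split the steps after the first into the blocks $\mathcal B_1=\{2,4,\dots\}$ and $\mathcal B_2=\{3,5,\dots\}$. Let $b_1,b_2$ be the lengths of their planar sums. Then
$$p_2(r)=\mathbb E\int q_2(r;a_1,\rho)\,q_2(\rho;b_1,b_2)\,d\rho .$$
The integrand is supported on $\mathcal I\cap\mathcal J$, where $\mathcal I=(t,r+a_1)$ and $\mathcal J=(|b_1-b_2|,b_1+b_2)$. Since $\rho\le2r$ there, (4) gives
$$p_2(r)\ge\frac r{\pi^2a_1}\,Y,\qquad Y=\mathbb E\Big[|\mathcal I\cap\mathcal J|\,\max\Big(\frac1{b_1b_2},\frac1{2rb_1}\Big)\Big].\tag{8}$$
By (7) and (8), it remains to find $\lambda\ge1/\sigma$ with $Y\ge c\Psi(\lambda)$.

For $l=1,2$ put
$$m_l=\sum_{i\in\mathcal B_l}a_i\psi(\lambda a_i),\qquad H_l=\sum_{i\in\mathcal B_l}\min(1,\lambda^2a_i^2),$$
and set $m=m_1+m_2$ and $H=H_1+H_2$. The terms $a_i\psi(\lambda a_i)$ are nonincreasing in $i$, so $0\le m_1-m_2\le a_2$.

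Let $X_l$ be the first coordinate of the sum of block $l$, and reweight the probability by a normalized factor $e^{\lambda X_l}$. The steps remain independent. Thus $X_l$ has mean $m_l$ and, by (5), variance at most $CH/\lambda^2$. Given $b_l$, the nonnegative variable $b_l-X_l$ has mean $b_l(1-\psi(\lambda b_l))\le C/\lambda$. By Markov's inequality there is an absolute $C_0\ge1$ such that, with
$$h=C_0\sqrt{1+H}\,/\lambda,$$
the event $E_l=\{|b_l-m_l|\le h\}$ has reweighted probability at least $1/2$.

The reweighted law of $b_l$ has density $I_0(\lambda b_l)/\prod_{i\in\mathcal B_l}I_0(\lambda a_i)$ with respect to the original law. Using both sides of (6) and $\prod(1+y_i)\ge1+\sum y_i$ for $y_i\ge0$, we get
$$\Pr(E_l)\ge\frac{\prod_{i\in\mathcal B_l}I_0(\lambda a_i)}{2I_0(\lambda(m_l+h))}\ge c\,(1+\lambda m_l)\,e^{cH_l-\lambda(m_l+h)}\prod_{i\in\mathcal B_l}\chi(\lambda a_i).\tag{9}$$

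The quantity $m-11h$ is continuous in $\lambda$. It tends to $-\infty$ as $\lambda\to0$, and to $\sum_{i\ge2}a_i>t$ as $\lambda\to\infty$. We fix $\lambda$ with
$$m=t+11h.\tag{10}$$
Then $\lambda\sigma^2\ge m\ge h\ge1/\lambda$, so $\lambda\ge1/\sigma$ as required.

**Step 4. Lower bound in the plane.**

*Case 1: $r\ge3h$.* On $E_1\cap E_2$ we have $b_1+b_2-t\ge9h$ and $|b_1-b_2|\le a_2+2h$. Since $h\ge\ell$,
$$|\mathcal I\cap\mathcal J|=\min\big(2a_1,\ 2b_1,\ 2b_2,\ b_1+b_2-t,\ r+a_1-|b_1-b_2|\big)\ge\min(\ell,b_1,b_2).$$
Also $\max(\ell,b_l)\le m_l+h\le h(1+\lambda m_l)$. Therefore
$$\frac{|\mathcal I\cap\mathcal J|}{b_1b_2}\ge\frac{\ell}{h^2(1+\lambda m_1)(1+\lambda m_2)} .$$
The events $E_1,E_2$ are independent, so (9) and (10) yield
$$Y\ge c\,\ell h^{-2}e^{cH-\lambda t-13\lambda h}M=c\,\Psi(\lambda)\,\frac{e^{cH-13C_0\sqrt{1+H}}}{C_0^2(1+H)} .$$
The last fraction has a positive infimum over $H\ge0$.

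*Case 2: $r<3h$.* Now $m\le14h$. By (5), $cH\le\lambda m\le14C_0\sqrt{1+H}$. Hence $H$, $\lambda h$ and $\lambda m$ are all at most $C$, and (9) gives $\Pr(E_1)\ge c$. Since $\log\chi(x)\le\log I_0(x)\le x\psi(x)$, we also have $M\le e^{\lambda m}\le C$. It therefore suffices to show $Y\ge c\,a_1\lambda^2$.

Set $a_{n+1}=0$. Take independent uniform planar directions $\eta_1,\eta_2,\dots$, independent of $b_1$, and realize
$$b_1'=|a_2\eta_1+a_4\eta_2+\cdots|,\qquad b_2=|a_3\eta_1+a_5\eta_2+\cdots| .$$
Then $b_1'$ is an independent copy of $b_1$, and
$$|b_1'-b_2|\le(a_2-a_3)+(a_4-a_5)+\dots\le a_2 .$$
Partition $[m_1-h,m_1+h]$ into at most $7h/r$ intervals of length at most $r/2$. By Cauchy–Schwarz, $b_1$ and $b_1'$ fall in the same interval with probability at least $\Pr(E_1)^2\,r/(7h)\ge c\lambda r$.

On this event $|b_1-b_2|\le r/2+a_2$. Using $a_2\le a_1\le r<3h$, we also have
$$b_1+b_2\ge2(m_1-h)-a_2\ge t+6h\ge r+a_1 .$$
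Hence $|\mathcal I\cap\mathcal J|\ge\min(2a_1,r/2)\ge a_1/2$. Moreover $b_1\le m+h\le C/\lambda$. The second term of the maximum in (8) now gives
$$Y\ge c\,\lambda r\cdot a_1\cdot\frac\lambda r=c\,a_1\lambda^2 .$$

In both cases $Y\ge c\Psi(\lambda)$, so $p_d(r)\le C\gamma_d\,p_2(r)\le C\sqrt d\,p_2(r)$. ∎

## B Proof of Dimension Transfer

Since $\mathcal N$ is linear, we may take $F=0$. For each family of data, we write $\|N\|_{(j)}^2$ as a sum of nonnegative terms. Each term is either independent of $j$ or the mean of a fixed function of a flight length. The same expansions, applied to the intermediate fields of (1), show that $N$ is well defined in dimension $d$.

**Step 1. Random waves.**

Given the $O_i$, every field in (1) is a function of the phases $(a_i\xi_i\cdot x+\theta_i)_{i\le n}$. Its Fourier mode $l\in\mathbb Z^n$ has spatial frequency $k_l=\sum l_ia_i\xi_i$, and a filter $A$ multiplies this mode by $A(k_l)$. If $\Phi_l$ denotes the $l$-th coefficient of $N[u]$, Parseval's identity gives
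$$\|N\|_{(j)}^2=\sum_l\mathbb E|\Phi_l|^2 .$$
Because $A_1$ has scalar outputs, $A_1(yO_ie_1)O_i=A_1(ye_1)$ for $y\in\mathbb R$. So $A_1u$, as a function of the phases, does not depend on the $O_i$. The Fourier coefficients $f_l$ of $f(A_1u)$ are therefore deterministic and independent of $j$. We distinguish cases by the number of nonzero entries of $l$.

*At least three.* The linear and bilinear terms do not contribute, so $\Phi_l=A_2(k_l)f_l$. Since $A_2(Ok)=OA_2(k)$, the norm $|\Phi_l|$ is a function of $|k_l|$. This is the length of a flight with steps $|l_i|a_i$, and Theorem 4.2 applies.

*One or two.* The profiles have mean zero, so $\Phi_l$ depends only on the $O_i$ with $l_i\ne0$. Replacing each of them by $OO_i$ replaces $\Phi_l$ by $O\Phi_l$. With one nonzero entry, $|\Phi_l|$ is thus constant. With two, say $i$ and $i'$, the conditional mean $\mathbb E[|\Phi_l|^2\mid\xi_i,\xi_{i'}]$ is the same $O(d)$-invariant function for both values of $j$. It depends only on $\xi_i\cdot\xi_{i'}$, hence only on $|k_l|$. The factor $\kappa_d$ applies.

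*None.* Here $\Phi_0=c_0+\sum O_ic_i$ with deterministic $c_i\in V$. The scalar part is deterministic. The vector parts of the $O_ic_i$ are independent, centered and of fixed length, for both values of $j$. So $\mathbb E|\Phi_0|^2$ does not depend on $j$.

Summing over $l$ proves the bound. For quadratic $N$ the first case is absent, and the factor is $\kappa_d$.

**Step 2. Gaussian fields.**

Write $u^{(j)}(x)=\int e^{ik\cdot x}\Gamma(k)^{1/2}Z(dk)$. The components of $Z$ are independent Gaussian spectral measures with control measure $\mu_j$, which has no atoms. We use the Wiener–Itô expansion (Major, 1981; Janson, 1997):
$$N[u](x)=g_0+\sum_{n\ge1}\int e^{i(k_1+\dots+k_n)\cdot x}\,g_n(k_1,\dots,k_n)\,Z(dk_1)\otimes\dots\otimes Z(dk_n),$$
$$\|N\|_{(j)}^2=|g_0|^2+\sum_{n\ge1}n!\int\|g_n\|^2\,d\mu_j^{\otimes n}.\tag{11}$$
The kernels $g_n$ are symmetric, and a filter $A$ multiplies them by $A(k_1+\dots+k_n)$.

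Let $\alpha=A_1\Gamma^{1/2}$. Then $\alpha(Ok)=\alpha(k)O^{-1}$, so $\alpha\alpha^*$ is radial. Hence the Gaussian vector $A_1u(0)$ has the same law for both $j$. Expand $f$ in Hermite (Wick) polynomials for this law, with symmetric coefficient tensors $f_n$. By Itô's formula for Wick products, the $n$-th kernel of $A_2f(A_1u)$ is
$$A_2(k_1+\dots+k_n)\,f_n\,\big(\alpha(k_1)\otimes\dots\otimes\alpha(k_n)\big).\tag{12}$$
The linear term adds $A_0\Gamma^{1/2}$ to $g_1$. With $\beta=A_3\Gamma^{1/2}$, the bilinear term adds the symmetrization of $A_4(k_1+k_2)Q(\beta(k_1)\,\cdot\,,\beta(k_2)\,\cdot\,)$ to $g_2$. For $n\ge1$ the kernels are thus the same functions for both $j$, and their norms are $O(d)$-invariant.

We claim that $\|g_n\|$ depends only on $|k_1|,\dots,|k_n|$ and $|k_1+\dots+k_n|$. For $n\le2$, these lengths determine the vectors up to $O(d)$. For $n\ge3$ only (12) contributes. Its squared norm is
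$$\operatorname{tr}\Big[(A_2^*A_2)(k_1+\dots+k_n)\;f_n\Big(\bigotimes_i(\alpha\alpha^*)(k_i)\Big)f_n^*\Big],$$
and both $A_2^*A_2$ and $\alpha\alpha^*$ are radial. This proves the claim. We can therefore condition on the lengths $|k_i|$ and apply Theorem 4.2 to each integral in (11).

Finally, $g_0=A_2(0)\,\mathbb Ef(A_1u(0))+\int z(k)\,\mu_j(dk)$, where $z(k)$ is the contraction of the bilinear kernel at $(k,-k)$. We have $z(Ok)=Oz(k)$, so the scalar part of $z$ is radial and its vector part is odd. Thus $g_0$ does not depend on $j$. Summing proves the bound. For quadratic $N$ only $n\le2$ occurs, and the factor is $\kappa_d$.

**Step 3. Sharpness.**

Take $u=\cos(\xi_1\cdot x+\theta_1)+\cos(\xi_2\cdot x+\theta_2)$ and $N[u]=A(u^2)$, where $A$ is the indicator of $\big||k|-\sqrt2\big|<\delta$. For small $\delta$, only the frequencies $\pm\xi_1\pm\xi_2$ can pass the filter. Hence $\|N\|_{(j)}^2=\Pr(|R_j-\sqrt2|<\delta)$ for two unit steps. As $\delta\to0$, the ratio of the two losses tends to $q_d(\sqrt2;1,1)/q_2(\sqrt2;1,1)=\kappa_d$. ∎

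## C Proof of the Rollout Bound

**Step 1. Construction.**

Let $g_1,g_2$ be the kernels of $\Lambda_{\rm q}G$ in (11). At each frequency, (3) defines a nonempty closed convex set of matrices $L$ and one of tensors $B$. Let $\tilde L(k)$ and $\tilde B(p,q)$ be the nearest points in these sets to $g_1(k)$ and $g_2(p,q)$. These projections commute with complex conjugation combined with reversal of the frequencies. So $\tilde L,\tilde B$ define a real law $\tilde F$ through (2).

The kernels of $F$ are $L$ and $B$, and they lie in the convex sets. Projection does not increase the distance to them. By (11) and Corollary 4.3,
$$\int\|\tilde L-L\|^2S\,dk+2\iint\|\tilde B-B\|^2S(p)S(q)\,dp\,dq\le\kappa_d\,\varepsilon^2.\tag{13}$$

**Step 2. Consistency.**

Let $\mathcal X$ be the space of real fields with $\hat v=\Pi\hat v\in L^1$, normed by $\|v\|_{\mathcal X}=\int|\hat v|$. This norm dominates the supremum norm, and $\|u(t)\|_{\mathcal X}\le U_1:=U(\int S)^{1/2}$.

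By Cauchy–Schwarz with the weights $S(k)$ and $S(p)S(q)$, both $F[u(t)]$ and $\tilde F[u(t)]$ are continuous in $t$ with values in $\mathcal X$. The same inequality and (13) give
$$\|\tilde F[u(t)]-F[u(t)]\|_{\mathcal X}\le\delta:=\sqrt{\kappa_d}\,(U+U^2)\,\varepsilon .$$

**Step 3. Stability.**

By (3), $e^{t\tilde L(k)}$ has operator norm at most $e^{-\nu_0t|k|^2}$ on the range of $\Pi(k)$. It defines a strongly continuous contraction semigroup on $\mathcal X$. Writing $\tilde B(v,w)$ for the bilinear operator in (2), we have
$$\|e^{t\tilde L}\tilde B(v,w)\|_{\mathcal X}\le K(\nu_0t)^{-1/2}\|v\|_{\mathcal X}\|w\|_{\mathcal X}.$$
Picard iteration gives a unique local mild solution $v$, which continues as long as its norm stays bounded.

The true solution $u$ satisfies the same Duhamel formula with the extra source $F[u]-\tilde F[u]$. Let $w=v-u$ and $K_1=K(2U_1+1)$. As long as $\|w\|_{\mathcal X}\le1$,
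$$\|w(t)\|_{\mathcal X}\le T\delta+K_1\int_0^t\big(\nu_0(t-\tau)\big)^{-1/2}\|w(\tau)\|_{\mathcal X}\,d\tau .$$
Set $\omega=4\pi K_1^2/\nu_0$, so that $K_1\int_0^\infty(\nu_0\tau)^{-1/2}e^{-\omega\tau}d\tau=1/2$. Taking the supremum of $e^{-\omega t}\|w(t)\|_{\mathcal X}$ gives
$$\|w(t)\|_{\mathcal X}\le C_*\varepsilon,\qquad C_*=2T\sqrt{\kappa_d}\,(U+U^2)\,e^{\omega T}.$$
If $C_*\varepsilon<1$, the norm of $w$ never reaches $1$. Hence $v$ exists on $[0,T]$ and the bound holds there. ∎

## D Proof of the Thresholds

If $u$ depends on $j$ coordinates, so does $e^\Delta u$. Its Hessian then has rank at most $j$, so $D_j[u]=0$.

By the Cauchy–Binet formula, the symmetric multilinear symbol of $v\mapsto\operatorname{tr}_{j+1}(\nabla^2v)$ is a nonzero constant times the Gram determinant of $k_1,\dots,k_{j+1}$. For $j+1$ cosine waves, the coefficient $\Phi_{(1,\dots,1)}$ of $D_j[u]$ is therefore a nonzero multiple of the Gram determinant of their directions. This is almost surely positive in dimension $d\ge3$, so $\|D_j\|_{(d)}>0$.

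With $v=e^\Delta u$ we have $2D_1[u]=(\Delta v)^2-|\nabla^2v|^2$, which is a quadratic operator of the form (1).

For $D_2$, put $l_i=|k_i|^2$, $x=k_2\cdot k_3$, $y=k_1\cdot k_3$ and $z=k_1\cdot k_2$. The Gram determinant is
$$l_1l_2l_3+2xyz-l_1x^2-l_2y^2-l_3z^2 .$$
Let $w=x+y+z=\frac12(|k_1+k_2+k_3|^2-l_1-l_2-l_3)$. Newton's identity gives
$$6xyz=w^3-3w(x^2+y^2+z^2)+2(x^3+y^3+z^3).$$
So the determinant is a sum of monomials in $l_1,l_2,l_3,w$ and at most one of $x,y,z$. Relabeling the frequencies in a monomial does not change the cubic operator it defines. We may thus assume that the remaining variable is $z=\frac12(|k_1+k_2|^2-l_1-l_2)$. It follows that $D_2[u]$ is a finite linear combination of terms
$$\Delta^{n_1}\Big(\Delta^{n_2}v\cdot\Delta^{n_3}\big(\Delta^{n_4}v\cdot\Delta^{n_5}v\big)\Big).$$
The first layer computes the inner products and passes $v$ through. The second layer computes the outer products. All filters are radial and all channels are scalar. ∎

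## E Limitations of the Work

The results concern isotropic laws on the whole space. They do not cover boundaries, anisotropic forcing or the discrete frequencies of a fixed periodic box. The loss is a population loss on the time derivative, and a finite time step adds the truncation error described in Section 4.1. We give no sample or runtime bound for the lift, and we do not analyze the fine-tuning procedure used by DPOT. The rollout theorem is restricted to quadratic parabolic laws and regular solutions. Finally, the absolute constant $C$ produced by Appendix A is large; only the quadratic constant $\kappa_d$ is shown to be exact.
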